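# When Can Optimal Commitment Be Learned? A Classification of Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who does not know the attacker's payoffs can learn an optimal security strategy from polynomially many best responses. The known results assume that the attacker strikes a single target and that subsets of schedules are schedules. We determine what happens when the attacker chooses from an arbitrary family of sets of targets, with or without the second assumption. The query complexity is governed by one integer $d$, which is read off the edges of the attack polytope. If the optimal best-response region contains a ball of radius $r$, the number of queries grows as $r^{-(d-1)/2}$. This exponent is optimal for every family, up to duplicating a target. In particular, polynomial learning extends to attackers with exponentially many options exactly when these options form a generalized matroid. It fails even for single-target attackers once schedules are not closed under subsets.

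## 1 Introduction

In a Stackelberg security game, a *defender* commits to a randomized deployment of resources, and an *attacker* responds to it. The best commitment depends on the attacker's payoffs, which the defender rarely knows. Letchford et al. [16] proposed learning it by trying out strategies and watching the responses. Blum et al. [5] showed that in security games the number of such queries can be polynomial in the representation of the game, although the defender has exponentially many pure strategies. The dependence on the number of targets $n$ was later reduced to $O(n^3)$ by Peng et al. [17] and to $\tilde O(n)$ by Haghtalab et al. [12]. General Stackelberg games, by contrast, require exponentially many queries [17]; the algorithm of Bacchiocchi et al. [1] for such games checks every vertex of every best-response region.

What makes security games easier? All three positive results assume that the attacker picks one target, and that a resource can cover any subset of a schedule. Yet a smuggler uses several crossings or an entire route, and a patrol may be unable to skip a site that lies on its way. Existing methods do not handle these situations. The algorithm of Blum et al. solves a separate optimization problem for every possible attack, and there may now be exponentially many. The algorithm of Haghtalab et al. minimizes the attacker's payoff, but against multi-target attackers the Stackelberg and Nash strategies can differ [15].

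Other work on followers with large action spaces gives the leader more information or more control. Chen et al. [8] study online learning against multi-target attackers whose possible payoffs are known. In learning from tolls or prices [4, 10, 18], the follower's sensitivity to the leader's instrument is known. Here it is unknown for every target, and limited resources restrict the experiments that can be run.

**Our approach and results.** We associate with every family of attacks a *width* $d$: the largest number of targets that the attacker abandons in moving between two adjacent attacks. We learn an exactly optimal strategy with $n^{O(d)}L\,r^{-(d-1)/2}$ queries, where $L$ is the representation length and $r$ is the radius of a ball in the optimal region. We prove that the exponent of $r$ is tight. Width one, where $r$ disappears, characterizes generalized matroids. An attacker who picks any $k$ targets can be learned with only $O(L)$ queries. If schedules are not closed under subsets, the same exponent holds for a two-sided version of the width. The main ingredients are the following:

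- We test *exchanges* of targets instead of attacks. A profitable attack that the learner has overlooked always yields a profitable exchange, and there are only $n^{O(d)}$ exchanges.
- Blum et al. discover new targets by leaving them almost uncovered. We apply this idea to all the targets that an exchange adds. What remains is to check one linear inequality in at most $d$ dimensions, which takes about $r^{-(d-1)/2}$ points.
- For the lower bound, we encode a linear program in the schedules of a single resource, and let the attacker enforce its constraints. This creates exponentially many disjoint places in which the optimal region can be hidden.

## 2 Preliminaries

A security game consists of the following.

- A set $T=\{1,\dots,n\}$ of *targets*, where $n\ge2$.
- A set of *resources*, each with a list of *schedules* (subsets of $T$). A pure strategy assigns each resource to one of its schedules. A mixed strategy induces a vector $\mathbf p\in[0,1]^n$ of *coverage probabilities*. These vectors form a polytope $\mathcal P$, which we assume has nonempty interior. The game is *SSAS* if subsets of schedules are schedules. In that case, $\mathbf 0\preceq\mathbf q\preceq\mathbf p\in\mathcal P$ implies $\mathbf q\in\mathcal P$ [5, Lemma 2].
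- A family $\mathcal F\subseteq 2^T$ of at least two *attacks*. In the classical model, $\mathcal F$ consists of the singletons.
- *Payoffs* $U_a(S,\mathbf p)=\sum_{t\in S}u_t(p_t)$ and $U_d(S,\mathbf p)=\sum_{t\in S}U_d(t,p_t)$. Every summand is linear, with values in $[-1,1]$. The defender's summands are increasing, and $u_t(x)=a_t-c_tx$ with $c_t>0$. The coefficients are rational with denominators at most $M\ge 2$, and the *representation length* is $L=n\log(nM)$.

The defender knows everything except the functions $u_t$. A *query* is a vector $\mathbf p\in\mathcal P$. Its answer is an attack that maximizes $U_a(\cdot,\mathbf p)$, with ties broken in favor of the defender and then by a fixed order.

The *region* $\mathcal P_S$ is the set of $\mathbf p\in\mathcal P$ at which $S$ is a best response. An *optimal pair* $(S^*,\mathbf p^*)$ maximizes $U_d(S,\mathbf p)$ subject to $\mathbf p\in\mathcal P_S$. The game is *$r$-regular* if, for some optimal pair, $\mathcal P_{S^*}$ contains a ball of radius $r$. This is weaker than the assumption of Blum et al., who require a ball of radius $2^{-L}$ in every nonempty region.

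**Definition 1** (width). *Two attacks $S,S'$ are adjacent if they are the only two maximum-weight attacks for some weights on the targets. Equivalently, they span an edge of the convex hull of the indicator vectors of $\mathcal F$. The pair $(A,B)=(S\setminus S',S'\setminus S)$ is then an exchange. The width $w(\mathcal F)$ is the maximum of $|A|$ over all exchanges, and the two-sided width $\bar w(\mathcal F)$ is the maximum of $|A|+|B|$.*

The reverse of an exchange is an exchange, so there are at most $(n+1)^{2w(\mathcal F)}$ exchanges. By the edge characterization of generalized polymatroids [9, §17], $w(\mathcal F)=1$ if and only if $\mathcal F$ is a *generalized matroid*. Examples include all sets of exactly $k$ or at most $k$ targets, sets with a quota in each district, and spanning trees. The classical model has $w=1$ and $\bar w=2$.

To *clone* a target $t$ is to add a new target $t'$, together with the attack $S-t+t'$ for each attack $S\ni t$. In a network, this amounts to adding a parallel edge. The next two lemmas are proved in Appendix A.1.

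**Lemma 1.** *Cloning preserves $w$. It also preserves $\bar w$ whenever $\bar w\ge 2$.*

**Lemma 2.** *Let $S^*$ be the unique maximum-weight attack for some weights, and let $S\ne S^*$ be an attack. Then $S$ has an adjacent attack of larger weight, whose exchange $(A,B)$ satisfies $A\cap S^*=\emptyset$ and $B\subseteq S^*$.*

## 3 Problem Formulation and Technical Approach

Let $\Theta$ be the set of all admissible profiles $(u_t)_{t\in T}$, so that $|\Theta|=2^{O(L)}$. For each $\theta\in\Theta$ and each pair of distinct attacks, the points at which $\theta$ is indifferent between them form a hyperplane. Removing all these hyperplanes from the interior of $\mathcal P$ leaves finitely many open convex *cells*, whose closures cover $\mathcal P$. Each $\theta$ has a single best response throughout a cell $C$. We write $b(C)$ for the response of the true attacker. To query a cell is to query any one of its points.

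We use the halving scheme from exact learning with queries [13, 14]. Let $V\subseteq\Theta$ be the set of profiles that are consistent with the answers so far. If there is a cell at which no answer is predicted by more than $3/4$ of $V$, querying it eliminates at least a quarter of $V$. Otherwise, each cell $C$ has a *consensus* answer $h(C)$, which is predicted by more than $3/4$ of $V$. By the union bound,

$$\text{for any four cells, some }\theta\in V\text{ agrees with }h\text{ on all four.}\tag{1}$$

Any query that contradicts $h$ eliminates most of $V$. The difficulty is that $h$ may be wrong only in a tiny part of $\mathcal P$, and this part may contain the optimum. We therefore need a short list of cells such that, if $h$ is right on the list, then it is right on the whole optimal region.

To build the list we use an approximation theorem of Bronshteyn and Ivanov. Appendix A.2 recalls their argument, in order to make the dependence on the dimension explicit.

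**Lemma 3** [6, restated]. *Let $X\subseteq[0,1]^k$ be compact, with $k\ge1$, and let $0<\rho\le1$. There is a set $Y\subseteq X$ of at most $(k+1)^{O(k)}\rho^{-(k-1)/2}$ points such that every point of $X$ is within distance $\rho$ of $\operatorname{conv}(Y)$. For $k=1$, the same two points work for all $\rho$.*

## 4 Main Result

Our main result consists of an upper bound and a matching lower bound.

**Theorem 1.** *Let $d=w(\mathcal F)$ if the game is SSAS, and $d=\bar w(\mathcal F)$ otherwise. Given $r$, Algorithm 1 finds an exactly optimal strategy in any $r$-regular game, using*
$$n^{O(d)}\,L\,r^{-(d-1)/2}$$
*queries. If $d=1$, it uses $O(n^2L)$ queries and does not need to know $r$.*

**Theorem 2.** *Fix a family $\mathcal F_0$ with $d=w(\mathcal F_0)\ge2$. For every sufficiently large $\ell$ there is a collection of SSAS games, differing only in the attacker's payoffs, with the following properties.*

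1. *The attack family is obtained from $\mathcal F_0$ by repeatedly cloning one target. There are $n=\Theta(\ell)$ targets and one resource with $O(\ell)$ schedules, and $L=O(\ell^2)$.*
2. *Every nonempty region contains a ball of radius $r=\Theta(4^{-\ell}/\ell^3)$.*
3. *Any randomized algorithm that, in each game, finds a strategy within $1/2$ of optimal with probability $2/3$ needs $\Omega(2^{(d-1)\ell})$ queries.*

*If the games are not required to be SSAS, the same holds with $d=\bar w(\mathcal F_0)\ge2$. The constants depend only on $\mathcal F_0$.*

By Lemma 1, the two theorems determine the query complexity of these games to be $r^{-(d-1)/2}$, up to factors polylogarithmic in $1/r$. Cloning serves to let $n$ grow. Some growth is necessary, because games of fixed dimensions can be learned with a number of queries polynomial in $L$ [1].

The games of Theorem 2 have size polynomial in $\ell$, even when all attacks and schedules are listed. This gives a trichotomy; for its last part, choose $\mathcal F_0$ so that $(d-1)/2$ exceeds the degree of the proposed polynomial.

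**Corollary 1.** *Consider $r$-regular SSAS games whose attack families come from a class that is closed under cloning.*

1. *If all the families are generalized matroids, then $O(n^2L)$ queries suffice.*
2. *If the widths are bounded but not all equal to one, then $\mathrm{poly}(n,L,1/r)$ queries suffice, but no polynomial in the size of the game and $\log(1/r)$ does.*
3. *If the widths are unbounded, then no polynomial in the size of the game and $1/r$ suffices.*

An attacker who strikes any two targets falls in the first case. One who strikes two *neighboring* targets in a graph falls in the second. Paths and perfect matchings fall in the third.

Taking $\mathcal F_0=\{\{1\},\{2\}\}$ in Theorem 2, we also find that the theorem of Blum et al. depends essentially on its closure assumption.

**Corollary 2.** *Without SSAS, learning against a single-target attacker requires $2^{\Omega(n)}$ queries. This holds even with one resource, $O(n)$ schedules, $L=O(n^2)$, and a ball of radius $2^{-L}$ in every nonempty region.*

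For matroids, we can learn more with fewer queries.

**Theorem 3.** *In an SSAS game whose attacks are the bases of a matroid, Algorithm 2 determines the best response in every cell using $O(L+n^2)$ queries. If the attacks are all the sets of $k$ targets, it uses $O(L)$ queries. Its output is exactly optimal if the game is $r$-regular for some $r>0$.*

Sections 4.1 and 4.2 construct the tests for Theorem 1. Section 4.3 presents the two algorithms, and Section 4.4 proves the lower bound.

### 4.1 Characteristics of the Predicted Boundaries

Suppose that a consensus $h$ exists. For an exchange $(A,B)$, let
$$g_{A,B}(\mathbf p)=\sum_{t\in A}u_t(p_t)-\sum_{t\in B}u_t(p_t)$$
be the true attacker's loss from making the exchange. Let $g^\theta_{A,B}$ be the same function for a profile $\theta$.

Two distinct cells are *neighbors* if their closures share an $(n-1)$-dimensional set. A *wall* is an ordered pair $(C,C')$ of neighbors with $h(C)\ne h(C')$. Its *label* is $(h(C)\setminus h(C'),\,h(C')\setminus h(C))$.

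**Lemma 4.** *The label of every wall is an exchange.*

*Proof.* Let $S=h(C)$ and $S'=h(C')$. By (1), some $\theta$ agrees with $h$ on both cells. Choose a point $\mathbf z$ in their common boundary that lies on only one hyperplane of the arrangement. Both $S$ and $S'$ are best responses of $\theta$ at $\mathbf z$.

Suppose that $S''$ is a third best response. Then the indifference hyperplanes of $\theta$ for $S,S'$ and for $S,S''$ both contain $\mathbf z$, so they coincide. All slopes are nonzero, so the indicator vectors of $S,S',S''$ are collinear. This is impossible for three distinct zero-one vectors. Hence $S$ and $S'$ are adjacent. $\square$

For each label that occurs, choose one wall with that label. The cells of the chosen walls are the *wall tests*. We say that a cell $C$ *passes* if $b(C)=h(C)$.

**Lemma 5.** *Suppose that all wall tests pass. If $h(C)=S$ for one cell $C\subseteq\mathcal P_S$, then the same holds for every cell in $\mathcal P_S$.*

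*Proof.* Let $(C,C')$ be any wall, let $(A,B)$ be its label, and let $(C_1,C_1')$ be the tested wall with that label. By (1), some $\theta$ agrees with $h$ on these four cells. Then $g^\theta_{A,B}$ is positive on $C$ and $C_1$, and negative on $C'$ and $C_1'$. Since the tests pass, $g_{A,B}$ is also positive on $C_1$ and negative on $C_1'$.

Both affine functions therefore vanish on the hyperplane between $C_1$ and $C_1'$, and they are positive multiples of each other. It follows that $g_{A,B}<0$ on $C'$. In other words, on $C'$ the true attacker strictly prefers $h(C')$ to $h(C)$.

Consequently, no wall $(C,C')$ has $h(C)=S$ and $C'\subseteq\mathcal P_S$. Any two cells in the convex set $\mathcal P_S$ are joined by a sequence of neighbors in $\mathcal P_S$, obtained by following a generic segment. The lemma follows by induction along this sequence. $\square$

### 4.2 Finding Overlooked Regions

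It remains to ensure that $h$ predicts $S^*$ somewhere in $\mathcal P_{S^*}$. Say that an exchange $(A,B)$ *applies* to $S$ if $A\subseteq S$, $B\cap S=\emptyset$, and $(S\setminus A)\cup B\in\mathcal F$.

**Definition 2** (probes). *For an exchange $(A,B)$, let $X$ be the union of the closures of the cells $C$ such that $(A,B)$ applies to $h(C)$. If the game is SSAS, keep only the points of $X$ that are zero on $B$, and let $J=A$. Otherwise, let $J=A\cup B$.*

*Apply Lemma 3, with $\rho=r/(2\sqrt n)$, to the projection of $X$ onto the coordinates $J$. Let $Y\subseteq X$ contain one preimage of each resulting point. (If $X$ is empty, so is $Y$; otherwise, if $J$ is empty, any one point will do.) For each $\mathbf y\in Y$, choose a cell $C$ whose closure contains $\mathbf y$ and such that $(A,B)$ applies to $h(C)$. These cells, over all exchanges, are the probes.*

**Lemma 6.** *Suppose that all probes pass and that $\mathcal P_{S^*}$ contains a ball of radius $r$. Then $h(C)=S^*$ for some cell $C\subseteq\mathcal P_{S^*}$.*

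*Proof.* Let $\mathbf z$ be the center of the ball. In the SSAS case, obtain $\mathbf q$ from $\mathbf z$ by setting the coordinates in $S^*$ to zero. Otherwise, let $\mathbf q=\mathbf z$. In both cases $\mathbf q\in\mathcal P$. Let $\boldsymbol\Delta$ be equal to $\rho$ on $S^*$ and to $-\rho$ elsewhere, and extend the utilities linearly to all real arguments.

Since $\|\boldsymbol\Delta\|_2=r/2$, both $\mathbf z$ and $\mathbf z+\boldsymbol\Delta$ are interior points of $\mathcal P_{S^*}$. So $S^*$ is the unique best response at both. Lowering coordinates in $S^*$ raises the payoff of $S^*$ at least as much as that of any other attack. Hence $S^*$ is also the unique best response at $\mathbf q$ and at $\mathbf q'=\mathbf q+\boldsymbol\Delta$.

Let $C$ be a cell whose closure contains $\mathbf q$. By continuity, $b(C)=S^*$, so $C\subseteq\mathcal P_{S^*}$. Assume for contradiction that $h(C)\ne S^*$. Lemma 2, with weights $u_t(q'_t)$, gives an exchange $(A,B)$ that applies to $h(C)$ and satisfies
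$$A\cap S^*=\emptyset,\qquad B\subseteq S^*,\qquad g_{A,B}(\mathbf q')<0.$$

Let $X,Y,J$ be as in Definition 2 for this exchange. Then $\mathbf q\in X$; in the SSAS case this uses $B\subseteq S^*$. So there is $\mathbf y\in\operatorname{conv}(Y)$ with $|y_t-q_t|\le\rho$ for all $t\in J$. In the SSAS case we also have $y_t=q_t=0$ on $B$. In both cases, $q'_t\le y_t$ on $A$ and $q'_t\ge y_t$ on $B$. As the utilities are decreasing, $g_{A,B}(\mathbf q')\ge g_{A,B}(\mathbf y)$.

Each point of $Y$ lies in the closure of a probe that passed. On that probe, $(A,B)$ applies to the true best response, so $g_{A,B}>0$ there. Thus $g_{A,B}\ge0$ on $Y$, and hence on $\operatorname{conv}(Y)$. We obtain $g_{A,B}(\mathbf q')\ge0$, a contradiction. $\square$

### 4.3 The Algorithms

---

**Algorithm 1** TEST-THE-CONSENSUS (radius $r$)

1. $V\leftarrow\Theta$. After each query, remove from $V$ the profiles that disagree with the answer.
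2. While there is a cell at which no answer is predicted by more than $3/4$ of $V$, query it.
3. Let $h$ be the consensus. Choose a cell $\hat C$ and a point $\hat{\mathbf p}$ in its closure that maximize $U_d(h(\hat C),\hat{\mathbf p})$.
4. Query the wall tests, the probes, and $\hat C$.
5. If all of them pass, return $\hat{\mathbf p}$. Otherwise, go to step 2.

---

*Proof of Theorem 1.* The true profile is never removed from $V$. Each query in step 2, and each unsuccessful execution of step 4, leaves at most $3/4$ of $V$. So there are $O(L)$ of each. By Lemmas 3 and 4, an execution of step 4 makes at most
$$1+(n+1)^{2d}\Big(2+(d+1)^{O(d)}(2\sqrt n/r)^{(d-1)/2}\Big)=n^{O(d)}r^{-(d-1)/2}$$
queries. If $d=1$, this is $O(n^2)$, and the probes do not depend on $r$.

Now suppose that the algorithm returns. Let $(S^*,\mathbf p^*)$ be an optimal pair whose region contains a ball of radius $r$. By Lemmas 6 and 5, $h=S^*$ on all cells in $\mathcal P_{S^*}$. This region is convex and has nonempty interior, so $\mathbf p^*$ lies in the closure of one of these cells. Therefore $U_d(h(\hat C),\hat{\mathbf p})\ge U_d(S^*,\mathbf p^*)$. Since $\hat C$ passed, $h(\hat C)$ is a best response at $\hat{\mathbf p}$. Hence $\hat{\mathbf p}$ is optimal. $\square$

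Favorable tie-breaking is used only in the last step. Under any tie-breaking rule, a point of $\hat C$ close enough to $\hat{\mathbf p}$ is $\epsilon$-optimal, and finding it takes no further queries.

We turn to Theorem 3, so let $\mathcal F$ be the bases of a matroid and let the game be SSAS. For any two targets $s,t$, we have $u_t(x)=u_s(\alpha+\beta x)$, where $\alpha=(a_s-a_t)/c_s$ and $\beta=c_t/c_s$. There are $M^{O(1)}$ possible pairs $(\alpha,\beta)$. Fix finite sets $G_1,\dots,G_n\subset(0,1)$ such that:

- every cell contains a point of $\prod_tG_t$;
- no point of $\prod_tG_t$ lies on a hyperplane of the arrangement;
- for each $x\in\bigcup_tG_t$, distinct possible pairs $(\alpha,\beta)$ give distinct values of $\alpha+\beta x$.

Such sets exist: draw a uniformly random point from each cell, and let $G_t$ consist of their $t$-th coordinates. Let $G=\mathcal P\cap\prod_tG_t$, let $\mathbf o=(\min G_t)_{t\in T}\in G$, and let $b(\mathbf p)$ be the unique best response at $\mathbf p\in G$. Write $S_0=b(\mathbf o)$.

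The algorithm maintains a partition of $T$ into *groups*. Within a group $\Gamma$, the functions $u_t$ are known up to a common positive affine transformation. This holds trivially for singletons. Let $G_\Gamma$ be the set of points of $G$ that agree with $\mathbf o$ outside $\Gamma$. For $\mathbf p\in G_\Gamma$, let $h_\Gamma(\mathbf p)$ be the attacker's best base among those that agree with $S_0$ outside $\Gamma$. These bases all have the same number of targets in $\Gamma$, so the defender can compute $h_\Gamma$. The group is *closed* if $b=h_\Gamma$ on $G_\Gamma$.

---

**Algorithm 2** MERGE-GROUPS

1. Query $\mathbf o$, and place each target in its own group.
2. While some group $\Gamma$ has not been tested:

   (a) For each $t\notin\Gamma\cup S_0$, consider the pairs $(\mathbf p,s)$ with $\mathbf p\in G_\Gamma$, $s\in h_\Gamma(\mathbf p)\cap\Gamma$, and $h_\Gamma(\mathbf p)-s+t\in\mathcal F$. If there are any, choose one that minimizes $u_s(p_s)$, and query $\mathbf p$.

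   (b) If some answer differs from $h_\Gamma(\mathbf p)$, use Lemma 7(2) to merge $\Gamma$ with another group. The union is a new, untested group.
3. Use Lemma 7(3) to compute $b(C)$ for every cell. Return the point $\mathbf p$ that maximizes $U_d(b(C),\mathbf p)$ over all cells $C$ and all $\mathbf p$ in the closure of $C$.

---

The guarantees of these steps are proved in Appendix A.3.

**Lemma 7.**

1. *If all the answers in step 2(a) agree with $h_\Gamma$, then $\Gamma$ is closed.*
2. *Given $\mathbf p\in G_\Gamma$ with $b(\mathbf p)\ne h_\Gamma(\mathbf p)$, we can merge $\Gamma$ with another group using $O(\log(nM))$ queries.*
3. *If all groups are closed, then $b(\mathbf p)=\bigcup_\Gamma\big(h_\Gamma(\mathbf p^\Gamma)\cap\Gamma\big)$ for every $\mathbf p\in G$, where $\mathbf p^\Gamma$ agrees with $\mathbf p$ on $\Gamma$ and with $\mathbf o$ elsewhere.*

*Proof of Theorem 3.* There are at most $n-1$ merges, which cost $O(L)$ queries in total. At most $2n-1$ groups are ever formed, and each is tested at most once, with at most $n$ queries. If $\mathcal F$ consists of all sets of size $k$, the condition in step 2(a) does not depend on $t$, so one query per group is enough.

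At the end all groups are closed, so $b$ is known on $G$, and hence on every cell. If $\mathcal P_{S^*}$ has nonempty interior, then $\mathbf p^*$ is in the closure of a cell with $b(C)=S^*$, and the output is optimal. $\square$

### 4.4 The Hard Instances

As in the lower bound of Peng et al. [17], we hide the only good region in one of many disjoint locations. The challenge here is that the attacker's indifference hyperplanes involve very few coordinates, and the projection of $\mathcal P$ onto a few coordinates has few vertices. We obtain many vertices by first requiring high coverage on additional *guard* targets.

Let $\delta=2^{-\ell}$ and $\Xi=\{\delta,2\delta,\dots,1\}^{d-1}$. The following lemma is proved in Appendix A.4.

**Lemma 8.** *Fix $d\ge2$. There are an integer $K=\Theta(\ell)$, a number $\eta=\Theta(\delta^2/\ell)$ with $1/\eta\in\mathbb N$, output targets $t_1,\dots,t_d$, and $\Theta(\ell)$ guard targets $R$ with thresholds $\beta_R\in\{1,4\}$, together with one resource whose $O(\ell)$ schedules are closed under subsets and include all singletons, such that the following holds. For $\xi\in\Xi$, let*
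$$\Lambda_\xi(\mathbf p)=Kp_{t_d}+\sum_{i<d}\big(2\xi_iKp_{t_i}-1-\xi_i^2\big)+\frac{\delta^2}{16}.$$

1. *For each $\xi\in\Xi$, some $\mathbf p^\xi\in\mathcal P$ has $\Lambda_\xi(\mathbf p^\xi)=\delta^2/16$ and $Kp^\xi_R\ge\beta_R$ for all guards $R$.*
2. *If $\mathbf p\in\mathcal P$ has $Kp_R\ge\beta_R-2\eta$ for all guards $R$, then $\Lambda_\xi(\mathbf p)\ge0$ for at most one $\xi\in\Xi$.*

*Both statements remain true if further targets are added with singleton schedules.*

*Proof of Theorem 2.* We begin with the SSAS case. Let $S,S'\in\mathcal F_0$ be adjacent, with exchange $(A,B)$ and $|A|=d$. Identify $A$ with the output targets. Clone $t_d$ once for each guard $R$, and write $S_R=S-t_d+R$. Use the resource of Lemma 8, giving the remaining targets of $\mathcal F_0$ singleton schedules.

*Payoffs.* Choose rational weights $\omega_t\in[-1/2,1/2]$ for which $S$ and $S'$ are the only maximizers in $\mathcal F_0$. Give each clone the weight of $t_d$. Let $\tau=\eta^2$. In the game indexed by $\xi\in\Xi$, set $u_t=\omega_t+\kappa v_t$, where:

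- for a guard, $v_R(x)=(\beta_R-\eta)/K-x$;
- the output targets have the linear functions with $\sum_iv_{t_i}(p_{t_i})=-\tau\Lambda_\xi(\mathbf p)/K$, the constant term being assigned to $t_1$;
- every other target has $v_t(x)=-\tau^2x$.

All slopes are negative, and $v_{t_d}(x)=-\tau x$ does not depend on $\xi$. The functions $v_t$ and the sizes of the attacks are bounded independently of $\ell$. So for a small enough rational constant $\kappa>0$, the utilities lie in $[-1,1]$, and only $S$, $S'$ and the attacks $S_R$ are ever best responses. The denominators are $2^{O(\ell)}$, so $L=O(\ell^2)$. We have

$$\frac{U_a(S',\mathbf p)-U_a(S,\mathbf p)}{\kappa}=\frac{\tau}{K}\Lambda_\xi(\mathbf p)-\tau^2\sum_{t\in B}p_t,\tag{2}$$

$$\frac{U_a(S,\mathbf p)-U_a(S_R,\mathbf p)}{\kappa}=p_R-\frac{\beta_R-\eta}{K}-\tau p_{t_d}.\tag{3}$$

Note that (2) is $O(\tau)$ in absolute value, and that $\tau=o(\eta/K)$.

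The defender receives $x/(4n)-1$ when $t_d$ or one of its clones is attacked under coverage $x$, and $x/(4n)$ for any other target. Thus $S'$ gives the defender at least $0$, while $S$ and the attacks $S_R$ give at most $-3/4$.

*The regions contain balls.* Consider points of $\mathcal P$ within $\ell_\infty$-distance $\eta/(4K)$ of the following centers, all of which lie in $\mathcal P$.

- Near $\mathbf p^\xi$, (3) is positive for all $R$. Also $\Lambda_\xi\ge\delta^2/32$, so (2) is positive. The best response is $S'$.
- Near $\mathbf p^\xi$ with the output coordinates set to zero, (3) is still positive, and $\Lambda_\xi<0$. The best response is $S$.
- Near $\mathbf p^\xi$ with one guard coordinate $R$ set to zero, (3) is at most $-1/(2K)$ for $R$, and positive for the other guards. The best response is $S_R$.

The polytope $\mathcal P$ contains the origin and the unit vectors, and hence a ball of radius $1/(2n)$. Shrinking $\mathcal P$ toward each center by a factor of $\eta/(4K)$ shows that each of these regions contains a ball of radius $r=\eta/(8Kn)$. In particular, $\mathcal P_{S'}$ is nonempty, and every strategy within $1/2$ of optimal lies in it.

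*The good regions are disjoint.* Suppose that $\mathbf p\in\mathcal P_{S'}$ in game $\xi$. By (2), $\Lambda_\xi(\mathbf p)\ge0$. The sum of (2) and (3) is also nonnegative, so
$$Kp_R\ge\beta_R-\eta-O(K\tau)\ge\beta_R-2\eta$$
for every guard. By Lemma 8(2), $\mathbf p$ lies in $\mathcal P_{S'}$ for at most one $\xi$.

*Counting queries.* Outside $\mathcal P_{S'}$, the answer is the best attack among $S$ and the $S_R$. By (3), this *default answer* does not depend on $\xi$. Fix the random bits of an algorithm that makes at most $m$ queries, and run it on the default answers. Its queries and its output meet $\mathcal P_{S'}$ for at most $m+1$ values of $\xi$. For every other $\xi$, the real run is identical, and the algorithm fails. Averaging over $\xi$ and over the random bits gives $m+1\ge\frac23|\Xi|=\frac23\,2^{(d-1)\ell}$.

*Without SSAS.* Choose an exchange with $|A|+|B|=d$ and $A\ne\emptyset$. Identify $A\cup B$ with the output targets so that $t_d\in A$, and build the schedules and the functions $v_t$ as above. Then, for each $t\in B$, reverse the membership of $t$ in every schedule, and replace $v_t(x)$ by $-v_t(1-x)$, which is again decreasing.

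This reflects $\mathcal P$ by the map $p_t\mapsto1-p_t$ for $t\in B$. In the coordinates before the reflection, (3) is unchanged, and (2) holds without its last term. Reflection preserves balls and disjointness, and the bounds on the defender's payoff hold for all coverage probabilities. So the rest of the proof applies as before. $\square$

When the width is large, no special schedules are needed. The following is proved in Appendix A.5.

**Proposition 1.** *Let $\mathcal F$ have width $w\ge2$, and suppose that there are $\lfloor w/2\rfloor$ resources, each of which can cover any one target or none. Finding a strategy within $1/2$ of optimal with probability $2/3$ requires $\Omega(2^w/\sqrt w)$ queries, even if $L=\mathrm{poly}(n)$ and every nonempty region contains a ball of radius $1/(64n^2)$.*

## 5 Discussion

Our results identify why classical security games can be learned efficiently. Closure under subsets lets the defender ignore the targets that the attacker might move to. Width one means that the attacker gives up one target at a time. Together, they make each search for a new region one-dimensional. If either property is dropped, such a search can involve exponentially many extreme points. Generalized matroids thus form a maximal domain for learning commitments, much as gross substitutes do for the existence of Walrasian equilibria [11].

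We have bounded only the number of queries, and our algorithms take exponential time as written. Some computational difficulty is to be expected, since optimal commitment against multi-target attackers is NP-hard even when the payoffs are known [15]. We have also not determined the best dependence on $n$ in Theorem 1. Finally, Theorem 2 uses general schedules, and it would be interesting to classify the families of bounded width when each resource covers a single target.

# Appendix

## A Omitted Proofs

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, note that the attacks that avoid the clone $t'$ form a face of the new attack polytope. So all the old exchanges remain. Conversely, let $S_1,S_2$ be the only maximizers of some weights in the new family. If $t\in S_1$ and $t'\in S_2$, then $t$ and $t'$ have equal weight, so $S_2=S_1-t+t'$ and the exchange is $(\{t\},\{t'\})$. The case with $t$ and $t'$ interchanged is the same. In the remaining case, one of $t,t'$ is in neither attack, and by symmetry we may assume that it is $t'$. Then $S_1$ and $S_2$ are adjacent in the old family.

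For Lemma 2, the attacks $S'$ with $S\cap S^*\subseteq S'\subseteq S\cup S^*$ are the vertices of a face of the attack polytope. The vertex $S$ is not optimal on this face, so some edge of the face leads from $S$ to a vertex of larger weight. This is also an edge of the whole polytope, and its exchange has the required form. $\square$

### A.2 Proof of Lemma 3

For $k=1$, take the minimum and the maximum of $X$. For $k\ge2$, take a $2\sqrt\rho$-net of the sphere of radius $\sqrt k+1$ about the origin, with $(k+1)^{O(k)}\rho^{-(k-1)/2}$ points. Map each net point $\mathbf y'$ to its nearest point $\mathbf y$ in $\operatorname{conv}(X)$.

Let $\mathbf v$ be a unit vector, and let $\mathbf x$ maximize $\mathbf v\cdot\mathbf x$ over $\operatorname{conv}(X)$. For some $\lambda\ge1$, the point $\mathbf x'=\mathbf x+\lambda\mathbf v$ is on the sphere. Choose a net point $\mathbf y'$ within $2\sqrt\rho$ of it. The nearest-point property gives $(\mathbf y'-\mathbf y)\cdot(\mathbf x-\mathbf y)\le0$, so
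$$\lambda\,\mathbf v\cdot(\mathbf x-\mathbf y)\le(\mathbf x'-\mathbf y')\cdot(\mathbf x-\mathbf y)-\|\mathbf x-\mathbf y\|^2\le2\sqrt\rho\,\|\mathbf x-\mathbf y\|-\|\mathbf x-\mathbf y\|^2\le\rho.$$
This holds for every direction $\mathbf v$, so every point of $X$ is within $\rho$ of the convex hull of the points $\mathbf y$. By Carathéodory's theorem, each $\mathbf y$ can be replaced by $k+1$ points of $X$. $\square$

### A.3 Proof of Lemma 7

We use the symmetric exchange property of matroids [7]: for bases $S,S'$ and $t\in S\setminus S'$, there is $s\in S'\setminus S$ such that $S-t+s$ and $S'-s+t$ are both bases. It implies the familiar substitutes property:

$$\text{if }\mathbf p\preceq\mathbf q\text{ are in }G,\ t\in b(\mathbf p),\text{ and }p_t=q_t,\text{ then }t\in b(\mathbf q).\tag{4}$$

Indeed, if $t\notin b(\mathbf q)$, then symmetric exchange and the uniqueness of the best responses give a target $s$ with $u_t(p_t)>u_s(p_s)\ge u_s(q_s)>u_t(q_t)$, a contradiction. Note also that, for $\mathbf p\in G_\Gamma$, we have $b(\mathbf p)=h_\Gamma(\mathbf p)$ if and only if $b(\mathbf p)\setminus\Gamma=S_0\setminus\Gamma$.

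*Part 1.* Suppose that $b(\mathbf p)\ne h_\Gamma(\mathbf p)$ for some $\mathbf p\in G_\Gamma$. By (4), $S_0\setminus\Gamma\subseteq b(\mathbf p)$, so $b(\mathbf p)$ contains some $t\notin\Gamma\cup S_0$. Symmetric exchange gives $s\in h_\Gamma(\mathbf p)\setminus b(\mathbf p)\subseteq\Gamma$ such that $h_\Gamma(\mathbf p)-s+t$ and $b(\mathbf p)-t+s$ are bases.

The first of these shows that $(\mathbf p,s)$ is considered for $t$ in step 2(a). The second shows that $u_s(p_s)<u_t(o_t)$. So the pair $(\mathbf p',s')$ chosen for $t$ also has $u_{s'}(p'_{s'})<u_t(o_t)$. Then $h_\Gamma(\mathbf p')-s'+t$ is better than $h_\Gamma(\mathbf p')$ at $\mathbf p'$, and the answer to this query differs from $h_\Gamma(\mathbf p')$.

*Part 2.* Move from $\mathbf o$ to $\mathbf p$ by changing one coordinate at a time. A binary search with $O(\log n)$ queries finds consecutive points $\mathbf q\preceq\mathbf q'$ such that $b(\mathbf q)$ agrees with $S_0$ outside $\Gamma$ and $b(\mathbf q')$ does not. They differ in one coordinate $s\in\Gamma$. By (4), $b(\mathbf q')=b(\mathbf q)-s+t$ for some $t\notin\Gamma$.

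Let coordinate $s$ take a value $x\in[q_s,q'_s]$. The best base containing $s$ is always $b(\mathbf q)$, and the best base avoiding $s$ is always $b(\mathbf q')$. The response switches between them when $u_s(x)=u_t(o_t)$, that is, at $x=\alpha+\beta o_t$. A binary search among the $M^{O(1)}$ possible switching points identifies this value, and hence the pair $(\alpha,\beta)$, with $O(\log M)$ queries.

The identity $u_t(x)=u_s(\alpha+\beta x)$ now expresses $u_t$ on the scale of $\Gamma$. Since $u_t$ is not constant, this determines the transformation between the scale of $\Gamma$ and the scale of the group of $t$. So the two groups can be merged.

*Part 3.* By SSAS, $\mathbf p^\Gamma\in G_\Gamma$. Since $\Gamma$ is closed, (4) gives $b(\mathbf p)\supseteq h_\Gamma(\mathbf p^\Gamma)\cap\Gamma$. These sets are disjoint for different groups, and their sizes add up to $\sum_\Gamma|S_0\cap\Gamma|=|S_0|=|b(\mathbf p)|$. So their union is $b(\mathbf p)$. $\square$

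### A.4 Proof of Lemma 8

*A small linear program for the parabola.* We use the sawtooth approximation of Yarotsky [19]; see also [2], and [3] for an earlier construction in the same spirit. Let $\varphi(x)=x(1-x)$, $f(x)=2\min(x,1-x)$, and $\psi(x)=x+\varphi(x)$. Then $4\varphi(x)=\psi(f(x))$, and $\psi$ is increasing and $2$-Lipschitz on $[0,1]$. Consider the following system in variables $x_j,y_j\in[0,1]$, for $0\le j\le\ell$:

$$x_{j+1}\le2x_j,\quad x_{j+1}\le2-2x_j,\quad 4y_j\le x_{j+1}+y_{j+1}\quad(0\le j<\ell),\qquad y_\ell\le0.\tag{5}$$

If $x_0$ is a multiple of $\delta$, then setting $x_{j+1}=f(x_j)$ and $y_j=\varphi(x_j)$ gives a solution, because $x_\ell\in\{0,1\}$.

Conversely, suppose that every inequality in (5) holds up to an additive error $\varepsilon\ge0$. Then $y_j\le\varphi(x_j)+\varepsilon$ for all $j$. This is clear for $j=\ell$, and by backward induction,
$$4y_j\le\psi(x_{j+1})+2\varepsilon\le\psi(f(x_j))+4\varepsilon=4\varphi(x_j)+4\varepsilon.$$

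Take $d-1$ independent instances of (5), with variables $x^i_j,y^i_j$. Define the *outputs*
$$W_i=x^i_0\quad(i<d),\qquad W_d=\sum_{i<d}\big(y^i_0+(1-x^i_0)\big),$$
and let $\mathbf x=(x^1_0,\dots,x^{d-1}_0)$. Since $\varphi(x)+1-x=1-x^2$, any solution with error $\varepsilon$ satisfies

$$W_d+\sum_{i<d}\big(2\xi_iW_i-1-\xi_i^2\big)\le-\|\mathbf x-\xi\|_2^2+(d-1)\varepsilon\quad\text{for all }\xi\in\Xi.\tag{6}$$

For the exact solution described above with $\mathbf x=\xi$, the left-hand side is zero.

*The schedules.* Replace each variable by four copies, and let $K=8(d-1)(\ell+1)$ be the total number of copies. A *literal* is an expression $z$ or $1-z$, where $z$ is a copy. For each ordered pair $z,z'$ of copies of the same variable, including $z=z'$, impose $z+(1-z')\ge1$. In (5), write a term with coefficient $2$ or $4$ as a sum of distinct copies. Use first copies for all other terms and for the outputs.

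Each inequality now says that a sum of $O(1)$ distinct literals is at least $1$, or at least $4$. Create a guard $R$ for each inequality, with $\beta_R$ equal to this bound. Each output $W_i$ is also a sum of distinct literals; create a target $t_i$ for it. For each literal, create a schedule consisting of the targets in whose sums it appears. These schedules have size $O(1)$, so adding all their subsets gives $O(\ell)$ schedules, including all singletons. Let $\eta=\delta^2/(C_0K)$, where $C_0$ is a sufficiently large integer that depends only on $d$.

*Part 1.* Take the exact solution with $\mathbf x=\xi$, and play the schedule of each literal with probability equal to its value divided by $K$. These probabilities add up to one. For each guard or output target $t$, the quantity $Kp_t$ equals the value of the corresponding sum. The claim follows.

*Part 2.* Take a strategy that implements $\mathbf p$. Replace each schedule that it uses by the schedule of a literal that contains all its guard and output targets. This is also possible for the singleton schedules of any added targets. Let $\sigma_\lambda$ be $K$ times the resulting probability of the literal $\lambda$. Then $\sum_\lambda\sigma_\lambda=K$. Moreover, for each guard or output target $t$, $Kp_t$ is at most the sum of $\sigma_\lambda$ over its literals.

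The guards for the inequalities $z+(1-z)\ge1$ give $\sigma_z+\sigma_{1-z}\ge1-2\eta$ for each of the $K$ copies. Hence $\sigma_z+\sigma_{1-z}\le1+2K\eta$ for each of them. Assign to $z$ the value $\min(\sigma_z,1)$. Then every literal $\lambda$ has value at least $\sigma_\lambda-2K\eta$.

It follows that all the inequalities hold up to $O(K\eta)$, and that $Kp_{t_i}\le W_i+O(K\eta)$ for all $i$. In particular, copies of the same variable differ by $O(K\eta)$, so the first copies solve (5) with error $O(K\eta)$. By (6) and the choice of $C_0$,
$$\Lambda_\xi(\mathbf p)\le-\|\mathbf x-\xi\|_2^2+O(K\eta)+\frac{\delta^2}{16}\le-\|\mathbf x-\xi\|_2^2+\frac{\delta^2}{8}.$$
The vector $\mathbf x$ does not depend on $\xi$. So $\Lambda_\xi(\mathbf p)\ge0$ implies $\|\mathbf x-\xi\|_2<\delta/2$, which holds for at most one $\xi\in\Xi$. $\square$

### A.5 Proof of Proposition 1

Let $k=\lfloor w/2\rfloor$, so that $\mathcal P=\{\mathbf p\in[0,1]^n:\sum_tp_t\le k\}$, and write $p(H)=\sum_{t\in H}p_t$. Take adjacent attacks $S,S'$ with exchange $(A,B)$ and $|A|=w$. As in Section 4.4, let $u_t=\omega_t+\kappa v_t$, with $\omega$ and $\kappa$ chosen so that only $S$ and $S'$ are ever best responses. Up to scaling, $\omega$ solves a linear system with coefficients in $\{0,\pm1\}$, so both can be chosen with $\mathrm{poly}(n)$ bits.

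We define one game for each $H\subseteq A$ of size $k$. Let $v_t(x)$ be $-2x$ on $H$, $-x$ on $A\setminus H$, and $-x/(8n)$ elsewhere. Add the constant $2k-1/4$ to $v_s$ for one fixed $s\in A$. Then
$$\frac{U_a(S',\mathbf p)-U_a(S,\mathbf p)}{\kappa}=p(H)+p(A)-2k+\frac14-\frac{p(B)}{8n}.$$

If $\mathbf p\in\mathcal P_{S'}$, then $p(H)\ge k-1/4$. This cannot hold for two distinct sets $H,H'$, because
$$p(H)+p(H')=p(H\cap H')+p(H\cup H')\le2k-1.$$
So the regions $\mathcal P_{S'}$ of the $\binom wk$ games are disjoint, and in each game the answer outside $\mathcal P_{S'}$ is $S$.

The best response is $S'$ within $\ell_\infty$-distance $1/(32n)$ of the indicator vector of $H$, and it is $S$ within the same distance of the origin. Shrinking $\mathcal P$ toward these points gives balls of radius $1/(64n^2)$ in both regions. Finally, use the defender's payoffs from Section 4.4, with $s$ in the role of $t_d$. The counting argument given there shows that at least $\frac23\binom wk-1=\Omega(2^w/\sqrt w)$ queries are needed. $\square$
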